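# Agent Design from a Single Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a designer who replays one stream of actions and observations through many candidate agent-state kernels and runs soft $Q$-learning for each. Existing convergence theorems fix one kernel and assume that the resulting process is ergodic and covers all state-action pairs. We assume only that the data are stationary and ergodic. With learning rates $O(1/n)$, we show that soft $Q$-learning converges almost surely for all kernels simultaneously. Convergence is uniform over a compact family, for every reward, if and only if two integer invariants are locally constant on the family. This criterion holds in every environment as soon as it holds in the periodic ones. We also show that the design objective is analytic on positive kernels, without any latent Markov structure.

## 1 Introduction

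An agent with finite memory must decide what to remember as well as how to act. In the framework of [DVZ22], it compresses its history into an *agent state* and learns as though that state were Markovian, even when the environment has unbounded memory.

The behavior of $Q$-learning with a *given* agent state is well studied. For partially observed Markov decision processes (POMDPs), it is analyzed in [SJJ94] with the current observation as the state, in [KY23] with a finite window, and in [SGM25] with general agent states and regularization. General non-Markovian processes are treated in [CSBD24, KY24], and function approximation in [Kar26]. These results place ergodicity and coverage or nondegeneracy conditions on the process that the agent state generates.

Velicheti, Bose and Başar [VBB26] make the state-transition kernel a design variable; see [KCS+26] for a policy-gradient alternative. Their algorithm collects one dataset, replays it through a candidate kernel $f_\theta$, computes a policy by soft $Q$-learning, and updates $\theta$. Their Theorem 1 asserts almost-sure convergence for each fixed $\theta$, provided that agent and environment are jointly stationary and ergodic and every state-action pair has positive frequency.

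Two questions remain. First, the hypotheses restrict the very object being designed, and can fail for counters and latches. Second, the optimizer chooses $\theta$ after looking at the data, so a null set that depends on $\theta$ does not suffice. We prove that (i) a single event of probability one gives convergence for *every* kernel, with no joint ergodicity, positivity or coverage; (ii) convergence on a compact family is uniform exactly when an explicit index is locally constant; (iii) periodic environments decide whether a family has this property in all environments; and (iv) the outer objective is estimated consistently and is smooth without a POMDP assumption. Theorem 6 is the main result. It uses learning rates $O(1/n)$, because the Robbins–Monro conditions alone are insufficient at this generality (Remark 1). Theorem 8 treats larger rates.

## 2 A Simple Agent Driven by Logged Data

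Let $\mathcal A$, $\mathcal O$ and $\mathcal S=\{1,\dots,N\}$ be finite sets of actions, observations and agent states. The environment draws $o_{t+1}\sim\rho(\cdot\mid o^t,a^t)$, with arbitrary dependence on the past. A behavioral policy interacts with it and logs a *record* $x_t$ in a finite alphabet $\mathcal X$. The record contains $(a_t,o_{t+1})$ and possibly a label, such as the memory of the logging agent. Write $\omega=(x_t)_{t\in\mathbb Z}\in\Omega$ for the stream, $\mathbb P$ for its law, and $T$ for the left shift.

A *kernel* is a map $f:\mathcal S\times\mathcal X\to\Delta(\mathcal S)$. The kernels form a compact polytope $\mathcal F$. We write $f(x)$ for the stochastic matrix with entries $f(s'|s,x)$, and $f(w)=f(w_0)\cdots f(w_{L-1})$ for a word $w$. The *pattern* of $f$ is the set of positions of its positive entries.

The reward at time $t$ is $r_t=r(S_t,T^t\omega)$, where $|r|\le R_{\max}$ and $r(s,\cdot)$ is a measurable function of $(\dots,x_{-1},x_0)$. This includes the rewards $r(s,a,o)$ of [VBB26]. Fix a discount $\gamma\in(0,1)$ and a temperature $\tau>0$, and put
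$$W_Q(s)=\tau\log\sum_a e^{Q(s,a)/\tau}.$$
The map $Q\mapsto W_Q$ is monotone and nonexpansive in the supremum norm $\|\cdot\|$.

## 3 Replaying the Data Through All Kernels

Neither of our two assumptions involves the kernel.

**Assumption 1 (Stationary data).** The stream $\omega$ is stationary and ergodic.

**Assumption 2 (Learning rates).** The deterministic sequence $\alpha_n\in(0,1]$ is nonincreasing, $\sum_n\alpha_n=\infty$, and $\sup_n n\alpha_n<\infty$.

To place all candidates on one probability space, we draw seeds $u_0,u_1,\dots$ that are i.i.d. uniform on $(0,1)$ and independent of $\omega$.

> **Algorithm 1 (Replayed soft $Q$-learning).** Given a kernel $f$, a state $S_0$ and a table $Q_0$, for $n=0,1,\dots$:
>
> 1. Set $S_{n+1}=\min\{j: u_n\le\sum_{i\le j}f(i|S_n,x_n)\}$.
> 2. With $z_n=(S_n,a_n)$, update only the entry
> $$Q_{n+1}(z_n)=(1-\alpha_n)Q_n(z_n)+\alpha_n\big[r_n+\gamma W_{Q_n}(S_{n+1})\big].$$

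We call the partial sums in step 1 *thresholds*. A *run* is an execution for one pair $(f,S_0)$.

**Remark 1.** Theorem 1 of [VBB26] is stated for all Robbins–Monro rates, but it needs some restriction. Take one state, one action, $r_t=o_{t+1}\in\{0,1\}$, and $\alpha_n=(n+1)^{-\beta}$ with $1/2<\beta<1$. Let blocks of zeros and ones alternate, with i.i.d. lengths satisfying $\mathbb P(L\ge l)=l^{-1/\beta}$. The mean length is finite, so this stream has a stationary ergodic version, whose $j$th block starts at time $O(j)$. By Borel–Cantelli, infinitely many blocks of each kind have $L_j\ge j^\beta$. The rates on these blocks have sums bounded away from zero, so each such block shrinks the distance from $Q_n$ to $0$, or to $1/(1-\gamma)$, by a fixed factor. Hence $Q_n$ has no limit.

## 4 Convergence of Soft $Q$-Learning for All Kernels

We first describe the stationary behaviors of a kernel and show that their supports depend only on its pattern. We then show that, outside one null set, these behaviors are the only possible limits of empirical frequencies, even along varying kernels.

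### 4.1 Stationary Regimes

Equip $\Omega\times\mathcal S$ with the product $\lambda$ of $\mathbb P$ and counting measure, and identify sets that differ by a null set. Write $C(\omega)$ for the fiber of a set $C$. Draw an edge $(\omega,s)\to(T\omega,s')$ whenever $f(s'|s,x_0)>0$.

A measurable set is *closed* if, almost everywhere, no edge leaves it. A *class* is a minimal non-null closed set. A *regime* is a measurable map $q:\Omega\to\Delta(\mathcal S)$ with
$$q(T\omega)=q(\omega)f(x_0)\quad\text{a.s.}$$
The next lemma belongs to the theory of Markov chains in random environments [Cog84, Ore91]. We prove the form that we need.

**Lemma 1 (Classes and regimes).** *Under Assumption 1, the following hold for every kernel $f$.*

1. *There are $m(f)\in\{1,\dots,N\}$ classes $C_i$. They are disjoint, have a.s. nonempty fibers, and depend only on the pattern. Every non-null closed set contains a class.*
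2. *Each $C_i$ carries exactly one regime $q^{f,i}$, whose support is $C_i$. Every regime is a convex combination of these.*
3. *Every regime is a.s. a function of $(x_t)_{t<0}$.*
4. *If a measurable set $B$ meets in positive measure every class inside a closed set $D$, then a path leads to $B$ from almost every point of $D$.*

*Proof.* (1) For a non-null closed $C$, the event $\{C(\omega)\ne\emptyset\}$ is forward invariant, so it has probability one. Hence $\lambda(C)\ge1$. Starting from $C$, choose decreasing non-null closed sets, the $k$th having measure within $1/k$ of the infimum among such subsets of its predecessor. Their intersection is closed, has measure at least one, and is minimal. Distinct classes are disjoint because their intersection is closed. The total measure is $N$, so there are at most $N$ classes. The definitions involve only the pattern.

(2) Define $(\mathcal Lh)(\omega)=h(T^{-1}\omega)f(x_{-1})$. This operator is positive and preserves $\lambda$-integrals. Thus either of $\mathcal Lh\ge h$ and $\mathcal Lh\le h$ implies $\mathcal Lh=h$. The support of a nonnegative fixed point is closed.

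The maps $\Omega\to\Delta(\mathcal S)$ carried by $C_i$ form a nonempty, convex, weakly compact, $\mathcal L$-invariant subset of $L^2(\lambda)$. A weak limit point of Cesàro averages of $\mathcal L$-iterates is therefore a regime. Its support is $C_i$ by minimality.

If $q,q'$ are two such regimes, then $\mathcal L(q-q')^\pm\ge(q-q')^\pm$, so both parts are fixed points. Their supports are disjoint closed subsets of $C_i$, so one part vanishes. They have equal integrals, so $q=q'$.

For a general regime $q$, we have $\mathcal L(q\mathbf 1_{C_i})\le q\mathbf 1_{C_i}$, so $q\mathbf 1_{C_i}$ is fixed. Its mass on the fiber over $\omega$ is $T$-invariant, hence constant, so it is a multiple of $q^{f,i}$. The remainder of $q$ has a closed support containing no class, and so vanishes.

(3) Approximate $q$ in $L^1$ by a function $h$ of finitely many records. For large $n$, $\mathcal L^nh$ depends only on $(x_t)_{t<0}$, and $\|q-\mathcal L^nh\|_1\le\|q-h\|_1$.

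(4) The points of $D$ with no path to $B$ form a closed set that contains no class. ∎

For a class $C_i$ and $q=q^{f,i}$, define
$$\mu(s,a)=\mathbb E[q_s\mathbf 1_{\{a_0=a\}}],\qquad Z_i(f)=\{(s,a):\mu(s,a)>0\}.$$
On $Z_i(f)$, define the stationary averages
$$\bar r(s,a)=\frac{\mathbb E[q_s\mathbf 1_{\{a_0=a\}}r(s,\omega)]}{\mu(s,a)},\qquad 
\bar P(s'|s,a)=\frac{\mathbb E[q_s\mathbf 1_{\{a_0=a\}}f(s'|s,x_0)]}{\mu(s,a)}. \tag{1}$$
The *index* of $f$ counts its classes and the pairs they visit:
$$I(f)=(m(f),v(f)),\qquad v(f)=\sum_i|Z_i(f)|.$$
For a given law of the stream, it depends only on the pattern.

There are finitely many patterns. After discarding one invariant null set, we may assume that closedness, nonemptiness, disjointness and inclusions of classes hold in every fiber, and that $s\in C_i(\omega)$ implies $(s,a_0)\in Z_i(f)$.

We will repeatedly compare nearby kernels. If $f_k\to f$, then along a subsequence the $f_k$ share a pattern containing that of $f$. Their classes $C'_j$ are closed for $f$, so each contains a class of $f$. Thus $m(f_k)\le m(f)$. When equality holds, the classes can be numbered so that
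$$C_i\subset C_i'\quad\text{and}\quad Z_i(f)\subset Z_i(f_k)\qquad\text{for all }i. \tag{2}$$

### 4.2 Empirical Frequencies

For a bounded measurable $g$ on $\Omega$ and states $s,s'$, define the sampling noise
$$\xi_t=g(T^t\omega)\mathbf 1_{\{S_t=s\}}\big[\mathbf 1_{\{S_{t+1}=s'\}}-f(s'|s,x_t)\big]. \tag{3}$$
A small change in $f$ may alter the state sequence forever. Nevertheless, only polynomially many sequences occur up to time $n$, and this controls all kernels at once.

**Lemma 2 (Uniform noise bound).** *There is a constant $C$ such that, almost surely, for all large $n$ and all $0\le\ell<n$,*
$$\sup_{f\in\mathcal F,\,S_0}\Big|\sum_{t=\ell}^{n-1}\xi_t\Big|\le C\sqrt{(n-\ell)\log n}.$$

*Proof.* Divide $(0,1]$ into $n^4$ equal cells, each open on the left. Two of $u_0,\dots,u_{n-1}$ share a cell with probability at most $n^{-2}$. Almost surely, then, these seeds lie in distinct cells for all large $n$.

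Round each positive threshold of $f$ up to the right endpoint of its cell, unless the cell contains one of these seeds strictly above the threshold; in that case round it down. The rounding is monotone, fixes $0$ and $1$, and preserves all comparisons with $u_0,\dots,u_{n-1}$. It produces a grid kernel within $2n^{-4}$ of $f$ that has the same states $S_0,\dots,S_n$. The sum changes by at most $2\|g\|n^{-3}$.

For a fixed grid kernel and a fixed $S_0$, the $\xi_t$ are martingale differences given $\omega$, bounded by $\|g\|$. By Azuma's inequality, the sum exceeds $c\sqrt{(n-\ell)\log n}$ in absolute value with probability at most $2n^{-c^2/(2\|g\|^2)}$. There are at most $nN(n^4+1)^{N^2|\mathcal X|}$ choices of $\ell$, $S_0$ and grid kernel. For large $c$ the union bound is summable, and Borel–Cantelli applies. ∎

A *test family* is a countable set $\mathcal G$ of bounded measurable functions on $\Omega$ that contains the cylinder indicators and is closed under rational linear combinations, products, absolute values and composition with $T^{\pm1}$. The next lemma is deterministic.

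**Lemma 3 (Limit points are regimes).** *Fix $\omega$, a kernel $f$, a test family $\mathcal G$, and state sequences $S^k$. Let $\langle\cdot\rangle_k$ denote the average over $t\ge0$, along $S^k$, with probability weights $p^k_t$ satisfying $p_0^k+\sum_t|p^k_{t+1}-p^k_t|\to0$. Suppose that, for all $g\in\mathcal G$ and $s,s'$,*
$$\langle g(T^t\omega)\rangle_k\to\mathbb Eg\qquad\text{and}\qquad\langle\xi_t\rangle_k\to0.$$
*Then there are a subsequence and a regime $q$ of $f$ such that, for all $g\in\mathcal G$ and $s,s'$,*
$$\big\langle g(T^t\omega)\mathbf 1_{\{S_t=s,\,S_{t+1}=s'\}}\big\rangle_k\to\mathbb E[g\,q_s\,f(s'|s,x_0)]. \tag{4}$$

*Proof.* Along a diagonal subsequence, all the limits $\Lambda_s(g)=\lim_k\langle g(T^t\omega)\mathbf 1_{\{S_t=s\}}\rangle_k$ exist. They are positive and rationally linear in $g$, with $|\Lambda_s(g)|\le\mathbb E|g|$ and $\sum_s\Lambda_s(g)=\mathbb Eg$. Since $\mathcal G$ is dense in $L^1$, we have $\Lambda_s(g)=\mathbb E[gq_s]$ for some $q:\Omega\to\Delta(\mathcal S)$. Splitting according to the value of $x_t$ and using $\langle\xi_t\rangle_k\to0$ gives (4).

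Apply (4) to $g\circ T$ and sum over $s$. The weights are asymptotically shift invariant, so
$$\mathbb E\big[g(T\omega)\,(q(\omega)f(x_0))_{s'}\big]=\Lambda_{s'}(g)=\mathbb E\big[g(T\omega)\,q_{s'}(T\omega)\big].$$
By density, $q$ is a regime. ∎

Fix a test family $\mathcal G$ containing the functions $r(s,\cdot)$ and $\mathbf 1_{\{s\in C(\cdot)\}}$ for every class $C$ of every pattern. Let $\Omega^\star$ be the event, for the stream and the seeds, on which Birkhoff's theorem and Lemma 2 hold for every $g\in\mathcal G$ and all $s,s'$. This event has probability one and does not depend on the kernel.

**Lemma 4 (Uniform frequencies).** *On $\Omega^\star$, the following hold for every compact $K\subset\mathcal F$ on which $I$ is locally constant.*

1. *There is a $t_0<\infty$ such that, for each run with $f\in K$, the points $(T^t\omega,S_t)$, $t\ge t_0$, lie in one class $C_i$ of $f$.*
2. *For this $i$, each $g\in\mathcal G$ and all $s,s'$, uniformly over these runs,*
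$$\frac1n\sum_{t<n}g(T^t\omega)\mathbf 1_{\{S_t=s,\,S_{t+1}=s'\}}-\mathbb E\big[g\,q^{f,i}_sf(s'|s,x_0)\big]\to0.$$
3. *There is a $\mu_{\min}>0$ with $\mu\ge\mu_{\min}$ on $Z_i(f)$ for all $f\in K$ and all $i$.*

*Proof.* Take any runs with kernels $f_k\in K$ and any times $n_k\to\infty$. Pass to a subsequence along which $f_k\to f\in K$, the pattern is constant, and $I(f_k)=I(f)$. Then (2) holds, with $Z_i(f)=Z_i(f_k)$. By Lemma 2 and $f_k\to f$, Lemma 3 applies to $f$ with uniform weights on $[0,n_k)$. Let $q$ be the resulting regime.

The regime $q$ is carried by $\bigcup_iC_i\subset\bigcup_iC_i'$. By (4), the fraction of time before $n_k$ that the $k$th run spends in $\bigcup_iC'_i$ tends to one. This excludes a sequence of runs that have not entered a class by time $n_k$. Classes are closed, so (1) follows.

Pass to a further subsequence along which all runs enter the same $C'_i$. By part (1) and (4), $q$ is carried by $C_i'$. The only class of $f$ that meets $C'_i$ is $C_i$, so $q=q^{f,i}$. Every weak $L^2$ limit point of $q^{f_k,i}$ is also a regime of $f$ carried by $C'_i$. Hence
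$$q^{f_k,i}\to q^{f,i}\quad\text{weakly}. \tag{5}$$
The two terms in part (2) therefore have the same limit along the subsequence. The original sequence was arbitrary, which proves part (2). Finally, (5) and $Z_i(f_k)=Z_i(f)$ exclude a sequence of positive frequencies tending to zero, which proves part (3). ∎

### 4.3 Simultaneous and Uniform Convergence

A *window* is an interval $[\ell,n)$ whose weight $h=\sum_{t=\ell}^{n-1}\alpha_t$ is at most one. We pass from frequencies to $Q$-tables by a uniform version of the averaging argument of [KC78].

**Lemma 5 (From frequencies to $Q$-tables).** *Let $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Consider a family of state sequences, each driving step 2 of Algorithm 1 from $Q_0$. Suppose that each has a set of pairs $Z$ and a model $(\mu,\bar r,\bar P)$ as in (1), with $\mu\ge\mu_{\min}>0$ on $Z$ and $z_t\in Z$ for $t\ge t_0$, where $t_0$ and $\mu_{\min}$ are common to the family. Suppose also that*
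$$\sum_{t=\ell}^{n-1}\alpha_t\big[\mathbf 1_{\{z_t=z,\,S_{t+1}=s'\}}-\mu(z)\bar P(s'|z)\big]
\quad\text{and}\quad
\sum_{t=\ell}^{n-1}\alpha_t\big[\mathbf 1_{\{z_t=z\}}r_t-\mu(z)\bar r(z)\big] \tag{6}$$
*tend to zero as $\ell\to\infty$, uniformly over windows, $z\in Z$, $s'$ and the family. Then $Q_n$ converges, uniformly over the family, to the unique table $Q_\infty$ that equals $Q_{t_0}$ outside $Z$ and satisfies*
$$Q_\infty(z)=\bar r(z)+\gamma\sum_{s'}\bar P(s'|z)W_{Q_\infty}(s'),\qquad z\in Z. \tag{7}$$

*Proof.* With the entries outside $Z$ held fixed, the right side of (7) defines a $\gamma$-contraction $\mathcal B$. Its fixed point and all the iterates have norm at most
$$\max\{\|Q_0\|,\ (R_{\max}+\gamma\tau\log|\mathcal A|)/(1-\gamma)\}.$$
All constants below are therefore uniform over the family.

Fix $\eta\in(0,1/2]$, and partition the sufficiently late times into windows of weight $h\in[\eta,2\eta]$. Within a window $[\ell,n)$ we have $\|Q_t-Q_\ell\|=O(\eta)$. Let $\varepsilon_\ell\to0$ bound the sums in (6). Replacing $Q_t$ by $Q_\ell$ in the increments gives, for $z\in Z$,
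$$Q_n(z)=(1-h\mu(z))Q_\ell(z)+h\mu(z)(\mathcal BQ_\ell)(z)+O(\eta^2+\varepsilon_\ell).$$
Let $e_n$ be the supremum of $\|Q_n-Q_\infty\|$ over the family. Then
$$e_n\le\big(1-\eta\mu_{\min}(1-\gamma)\big)e_\ell+O(\eta^2+\varepsilon_\ell).$$
Thus $\limsup e_n=O(\eta)$ along window endpoints, and hence along all times. Let $\eta\to0$. ∎

**Theorem 6 (Convergence for all kernels, and the exact condition for uniformity).** *Let Assumptions 1 and 2 hold.*

1. *Almost surely, simultaneously for every $f\in\mathcal F$, $S_0$ and $Q_0$, the run enters a class $C_i$ of $f$ and $Q_n$ converges. Its limit $Q_\infty$ solves (7) on $Z_i(f)$ with the averages (1). The other entries are updated only finitely often.*
2. *On the same event, for every compact $K\subset\mathcal F$ on which $I$ is locally constant,*
$$\sup_{f\in K,\,S_0}\|Q_n-Q_\infty\|\to0. \tag{8}$$
3. *If $I$ is not locally constant on the compact set $K$, then there are a $\{0,1\}$-valued reward, a constant table $Q_0$ and an $\varepsilon>0$ such that, almost surely, the supremum in (8) is at least $\varepsilon$ for every $n$.*

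*Proof.* Work on $\Omega^\star$, with $K$ as in part (2). Let $b_t$ be either bracket in (6), and let $B_j=\sum_{t<j}b_t$. Lemma 4 gives $|B_j|\le\varepsilon_\ell\, j$ for $j\ge\ell$, uniformly over runs, with $\varepsilon_\ell\to0$. Summation by parts yields
$$\Big|\sum_{t=\ell}^{n-1}\alpha_tb_t\Big|
\le\varepsilon_\ell\Big(n\alpha_{n-1}+\ell\alpha_\ell+\sum_{j=\ell+1}^{n-1}j(\alpha_{j-1}-\alpha_j)\Big)
=\varepsilon_\ell(2\ell\alpha_\ell+h). \tag{9}$$
This tends to zero by Assumption 2, so Lemma 5 proves part (2). Since $\Omega^\star$ does not depend on $K$, taking $K=\{f\}$ proves part (1).

For part (3), choose $f_k\to f$ in $K$ such that the $f_k$ share a pattern and $I(f_k)\ne I(f)$. Let $Q_0\equiv c:=\gamma\tau\log|\mathcal A|/(1-\gamma)$. While rewards are zero, the table stays equal to $c$. For nonnegative rewards it stays at least $c$, and (7) gives
$$Q_\infty(z)\ge c+\bar r(z)\quad\text{on the pairs of the class entered.} \tag{10}$$
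We choose a class $C_i$ of $f$ and a reward that vanishes on it.

*Case $m(f_k)<m(f)$.* Pass to a subsequence along which the mass that each $q^{f_k,j}$ gives to each $C_i$ converges. For each $j$, at most one of these limits equals one. Hence there are an $i$ and an $\varepsilon>0$ such that, for large $k$, every $q^{f_k,j}$ gives $C_i$ mass at most $1-\varepsilon$. Take $r(s,\omega)=\mathbf 1_{\{s\notin C_i(\omega)\}}$, which depends only on the past by Lemma 1(3). In every class of $f_k$ we have $\sum_z\mu(z)\bar r(z)\ge\varepsilon$, so some $\bar r(z)\ge\varepsilon$.

*Case $m(f_k)=m(f)$.* By (2), there are an $i$ and a pair $z\in Z_i(f_k)\setminus Z_i(f)$. Take $r(s,\omega)=\mathbf 1_{\{(s,a_0)=z\}}$ and $\varepsilon=1$. A run of $f_k$ started in $C_i$ stays in $C'_i$, where $\bar r(z)=1$.

In both cases, start from some $S_0\in C_i(\omega)$. By (10), the run of $f_k$ has $\|Q_\infty-c\|\ge\varepsilon$ for large $k$. Almost surely, no seed equals a threshold of $f$. For fixed $n$ and large $k$, the runs of $f_k$ and $f$ therefore agree through time $n$. The run of $f$ receives zero rewards, so both have $Q_n\equiv c$. This proves part (3). ∎

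We call $f$ *regular* if $m(f)=1$ and $Z_1(f)=\mathcal S\times\mathcal A$. Its limit is then a deterministic table $Q_f^\star$.

**Remark 2.** Under Assumption 2, Theorem 6 contains Theorem 1 of [VBB26], even when the behavioral policy depends on the agent state. To see this, log $s_{t+1}$ as the label of $x_t$ and use the kernel that copies the label. Their hypotheses make this kernel regular, and (7) becomes their soft Bellman equation. Part (2) applies to every compact family with a fixed pattern, and so to every compact family of positive kernels.

Shared seeds are not essential to part (1). By Fubini's theorem, almost every dataset has the property that every kernel converges almost surely under fresh sampling. The kernel may thus be chosen as any function of the dataset. The reward in part (3) takes the form $r(s,a,o)$ once the finite-valued variable $C_i(T^t\omega)$ is appended to the observation.

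The closest antecedents concern one kernel. Kieffer and Rahe [KR81] show that a fixed finite-state channel with stationary input has limiting frequencies. Kara and Yüksel [KY24] derive convergence of $Q$-learning from such frequencies under coverage. What Theorem 6 adds is the common null set, the absence of coverage, and the exact criterion. Part (1) is analogous to the Wiener–Wintner theorem, and identifying empirical limits with invariant measures is a standard route to its uniform versions [Wal96]. The condition on $m$ parallels regular perturbation of homogeneous Markov chains [Sch68].

### 4.4 A Criterion That Does Not Involve the Environment

The index depends on the unknown law of the data, whereas a designer needs a condition on $K$ alone. In this subsection kernels read only $(a,o)$, so they act on streams with arbitrary labels.

Let $w$ be a word of length $L$ over $\mathcal A\times\mathcal O$, and let $R$ be a recurrent class of the matrix $f(w)$. Let $Z(R)$ consist of the pairs $(s,a)$ such that, for some $0\le t<L$, the action in $w_t$ is $a$ and $f(w_0)\cdots f(w_{t-1})$ leads from $R$ to $s$ with positive probability. Put
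$$I_w(f)=\Big(\text{number of recurrent classes of }f(w),\ \sum_R|Z(R)|\Big).$$
This is the index for the stream that repeats $w$ with a uniformly random phase and carries the phase as its label. Indeed, the classes for that stream are the recurrent classes of a finite chain on $\mathbb Z_L\times\mathcal S$, and these correspond to the recurrent classes of $f(w)$.

**Theorem 7 (Periodic environments are decisive).** *Let $K$ be compact and let Assumption 2 hold. Then (8) holds almost surely for every stationary ergodic stream, every reward and every $Q_0$ if and only if $I_w$ is locally constant on $K$ for every word $w$.*

*Proof.* Necessity follows from Theorem 6(3). For sufficiency, suppose that (8) fails for some stream. By Theorem 6(2), there are $f_k\to f$ in $K$ such that the $f_k$ share a pattern and $I(f_k)\ne I(f)$. Write $f'$ for any one of the $f_k$. Since $I_w$ depends only on the pattern, it suffices to find a $w$ with $I_w(f')\neq I_w(f)$.

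Let $\kappa(\omega)$ list the fibers of all classes of $f$ and $f'$. Call $n\ge1$ a *return time* if $\kappa(T^n\omega)=\kappa(\omega)$. Almost every $\omega$ has infinitely many. At a return time, let $w$ be the word $x_0\cdots x_{n-1}$ without its labels. Then each $C_i(\omega)$ is closed for $f(w)$, and each $C'_j(\omega)$ is closed for $f'(w)$.

*Step 1: for almost every $\omega$ and each $j$, there are arbitrarily large return times at which all states of $C'_j(\omega)$ are recurrent for $f'(w)$.*

Let $\Gamma_n\subset C'_j(\omega)^2$ be the relation formed by the positive entries of $f'(w)$. Consider the product kernel that moves $p=N^2$ copies of the agent independently under $f'$. It has the regime $(q^{f',j})^{\otimes p}$. By Lemma 1(2), the set $\{(\omega,y):y\in C'_j(\omega)^p\}$ is a union of classes of the product kernel.

List all pairs of $\Gamma_n$, with repetition, as $(y_l,y'_l)_{l\le p}$. A product path leads from $(\omega,y)$ to $(T^n\omega,y')$, so both points lie in one product class. There are finitely many sets of the form $\{(\tilde\omega,y):\kappa(\tilde\omega)=\kappa_0\}$. For almost every $\omega$, the one containing $(\omega,y)$ therefore meets this class in positive measure. By Lemma 1(4), applied after one further step, the path can be continued to $(T^{n'}\omega,y)$ at a return time $n'>n$. The continuation reverses every pair of $\Gamma_n$, so
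$$\Gamma_{n'}\supset\Gamma_n\Gamma_n^{\top}.$$
Iterate this construction from an arbitrarily large return time. After one iteration the relation contains the identity, because every state has a successor. From then on $\Gamma_{n'}\supset\Gamma_n\cup\Gamma_n^\top$. The relations increase and hence stabilize at a symmetric relation. All states of $C'_j(\omega)$ are then recurrent.

*Step 2: comparison of recurrent classes.*

Choose one class of $f$ inside each class of $f'$, and let $D$ be their union. By Lemma 1(4), every $(\omega,s)$ has an $f'$-path to $D$, for almost every $\omega$. The path can remain in $D$ by following edges of $f$. At all large return times, each recurrent class $R'$ of $f'(w)$ therefore meets $D(\omega)$. The intersection is closed for $f(w)$, so
$$R'\cap D(\omega)\text{ contains a recurrent class of }f(w). \tag{11}$$

If $m(f)>m(f')$, some $C_i(\omega)$ is disjoint from $D(\omega)$ and contains a further recurrent class of $f(w)$. The first components of $I_w(f)$ and $I_w(f')$ then differ.

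Otherwise (2) holds, and some pair $(s,a)$ lies in $Z_i(f')\setminus Z_i(f)$. With positive probability, $s\in C'_i(\omega)$ and $a_0=a$. Take such an $\omega$ and a large return time from Step 1. The state $s$ lies in a recurrent class $R'\subset C'_i(\omega)$ of $f'(w)$, and $(s,a)\in Z(R')$. By (11), $R'$ contains a recurrent class $R\subset C_i(\omega)$ of $f(w)$. The set $Z(R)\subset Z_i(f)$ omits $(s,a)$.

If $f(w)$ and $f'(w)$ have different numbers of recurrent classes, we are done. If not, (11) matches their classes by inclusion. The sets $Z(\cdot)$ increase along the matching, strictly for $R\subset R'$. The second components then differ. ∎

### 4.5 Larger Learning Rates

Larger rates fail in Remark 1 because they do not average the data. For kernels with one class, ruling out this failure is enough.

**Theorem 8 (Robbins–Monro rates).** *Let Assumption 1 hold, let $r$ depend on finitely many records, and let $\alpha_n\in(0,1]$ be nonincreasing with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Suppose that, for each cylinder indicator $g$, almost surely*
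$$\sum_{t=\ell}^{n-1}\alpha_t\big[g(T^t\omega)-\mathbb Eg\big]\to0\quad\text{as }\ell\to\infty,\text{ uniformly over windows.} \tag{12}$$
*Then, almost surely, (8) holds for every compact $K$ on which $m\equiv1$ and $v$ is locally constant.*

*Proof.* Lemma 4 does not involve the rates, so we only need to verify (6). Monotonicity and square summability give $\alpha_n=O(n^{-1/2})$. For any $\varepsilon>0$ and large $\ell$, Lemma 2 bounds $|\sum_{t=\ell}^{j-1}\xi_t|$ by $\varepsilon(j-\ell)+C_\varepsilon\log j$. Summation by parts gives, uniformly over runs,
$$\Big|\sum_{t=\ell}^{n-1}\alpha_t\xi_t\Big|\le\varepsilon h+C_\varepsilon\Big(\alpha_\ell\log(\ell+1)+\sum_{j>\ell}\frac{\alpha_j}{j}\Big).$$
These window sums therefore tend to zero.

Suppose that a sum in (6) stays away from zero along runs with $f_k\to f\in K$ and windows with $\ell_k\to\infty$. The window weights $h_k$ then stay away from zero. Apply Lemma 3 with the weights $\alpha_t/h_k$ on these windows and the test family generated by cylinder indicators. The limit is the unique regime of $f$. The reward is a linear combination of cylinder indicators, so (4) and (5) force the sum to tend to zero along a subsequence. This is a contradiction, and Lemma 5 completes the proof. ∎

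Condition (12) holds when the data are a function of a finite irreducible Markov chain. Indeed, the Poisson equation for the chain of blocks splits $g-\mathbb Eg$ into a bounded martingale difference and a telescoping term, so the weighted series converges almost surely. Thus Theorem 8 covers all nonincreasing Robbins–Monro rates for ergodic finite POMDPs under finite-memory behavior.

## 5 Guarantees for the Outer Problem

We now take rewards $r(s,a,o)$ and kernels that read only $(a,o)$. Let $V(f,\pi)$ be the expected discounted return from deploying $(f,\pi)$ in the arbitrary environment $\rho$, from a fixed initial law. For a regular $f$, let $\pi_f$ and $\pi_{f,n}$ be the softmax policies of $Q_f^\star$ and $Q_n$ at temperature $\tau$. The design objective is $V_D(f)=V(f,\pi_f)$, while an optimizer with $n$ records evaluates $V(f,\pi_{f,n})$.

**Theorem 9 (Consistency and analyticity of the design objective).** *Let Assumptions 1 and 2 hold.*

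1. *For a compact set $K$ of regular kernels, almost surely*
$$\Delta_n:=\sup_{f\in K}|V(f,\pi_{f,n})-V_D(f)|\to0.$$
*Any $\delta$-maximizer of $V(f,\pi_{f,n})$ on $K$ is a $(\delta+2\Delta_n)$-maximizer of $V_D$.*
2. *If every action has positive probability in the data, then all positive kernels are regular, and $V_D$ is real analytic on the set of positive kernels.*

*Proof.* (1) Suppose that two policies differ by at most $\varepsilon$ in total variation at each state. Their trajectories under the same kernel can be coupled to agree through step $t$ with probability at least $1-(t+1)\varepsilon$. Their values therefore differ by at most $2R_{\max}\varepsilon/(1-\gamma)^2$. The softmax is Lipschitz, so Theorem 6(2) gives the claim.

(2) For a positive $f$, the only class is $\Omega\times\mathcal S$, so $f$ is regular. We use a complex contraction argument of the kind found in [HM06]. Let $\delta$ be the least entry of $f$. Consider complex arrays $\tilde f$ whose rows sum to one and lie within $N\delta/2$ of the rows of $f$ in $\ell_1$. For a complex row vector $y$ with zero sum, subtracting $\delta$ from every entry of $f(x)$ shows that
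$$\|y\tilde f(x)\|_1\le(1-N\delta/2)\|y\|_1.$$
Hence, for a fixed $\nu\in\Delta(\mathcal S)$, the polynomials $\nu\tilde f(x_{-n})\cdots\tilde f(x_{-1})$ converge uniformly in $\omega$ and $\tilde f$. For a stochastic $\tilde f$, the limit is its regime. The averages (1) are therefore analytic near $f$.

The Jacobian in $Q$ of equation (7) is the identity minus $\gamma$ times a stochastic matrix, and so is invertible. By the analytic implicit function theorem, $Q_f^\star$ and $\pi_f$ are analytic.

Finally, the expected reward at time $t$ is a polynomial in $(f,\pi)$. On complex arrays whose rows have $\ell_1$ norm at most $1+\varepsilon$, its modulus is at most $R_{\max}(1+\varepsilon)^{2t+1}$. The discounted series converges uniformly when $\gamma(1+\varepsilon)^2<1$. Thus $V$ is analytic, and so is $V_D$. ∎

In particular, $\theta\mapsto V_D(f_\theta)$ has a Lipschitz gradient for any $C^2$ family of positive kernels on a compact convex set, and it is $C^\infty$ for mixtures of positive kernels. Theorem 4 and Lemma 7(ii) of [VBB26] derive these properties from a finite latent state. For a fixed data stream, that assumption can be dropped. Smoothness for directly parametrized agents in non-Markovian environments appears in [KCS+26]; here the policy also depends on $f$ through the stationary averages.

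## 6 Examples

The following examples illustrate the criterion. In each, every action has positive probability.

**Both components of the index are needed.** Take two states and $\theta\in[0,1/2]$. If $f_\theta$ switches state with probability $\theta$, then $v\equiv2|\mathcal A|$, while $m$ jumps at $\theta=0$. If instead $f_\theta$ moves to state 2 with probability $\theta$ and otherwise to state 1, then $m\equiv1$, while $v$ jumps at $\theta=0$. In both families all runs converge on one event, but uniformity fails for a suitable reward.

**The pattern need not be constant.** Suppose that every matrix $f(x)$ in a compact family is irreducible with positive diagonal. Every product $f(w)$ is then irreducible, so $I_w$ is constant. By Theorem 7, convergence is uniform in every stationary ergodic environment, even if some transitions vanish within the family.

**The limit may be random.** Take one action, and let both the agent state and the observation alternate between 1 and 2. With $r=\mathbf 1_{\{s=o\}}$ there are two classes, each with full coverage. The limit is $0$ or $1/(1-\gamma)$ according to the initial phase.

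## 7 Conclusions

We showed that a single stationary ergodic data stream makes soft $Q$-learning converge for every finite-state kernel at once. We characterized the compact families on which the convergence is uniform, both for a given environment and for all environments. This justifies selecting a kernel from a regular compact family with the same data that train its policy.

Several questions remain. Our results are asymptotic, and it would be useful to have finite-time bounds under mixing that show how learning slows near a jump of the index. We also kept the data stream fixed. When each candidate agent collects its own data, the law of the stream moves with the kernel, and a different argument is needed.
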